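\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\cX}{\mathcal X}
\newcommand{\cA}{\mathcal A}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\bd}{\boldsymbol\delta}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Av}{Av}
\DeclareMathOperator{\Gap}{Gap}

\title{Self-Interacting Q-Learning for Mean Field Control:\\ Potential Couplings and Multiple Timescales}
\author{Claude}
\date{Autonomous unpublished manuscript}

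\begin{document}
\maketitle

\begin{abstract}
Single-trajectory algorithms for mean field problems replace the population by a running average of the learner's own states. We ask when a learner who minimizes her own long-run cost in this environment solves the stationary Mean Field Control (MFC) problem. The spaces are finite, the data Lipschitz and the transition probabilities positive. For transitions that do not depend on the population, we prove three results. First, a smooth coupling yields the social optimum in every separable model built on it if and only if it is potential. Second, for smooth potential couplings, ordinary Q-learning on the pair (state, running average) unifies games and control. With a small averaging rate $\rho$ and a discount $\gamma$ close to one, it approximates, on time average, equilibria in which agents internalize the fraction $\lambda=\gamma\rho/(1-\gamma+\gamma\rho)$ of their externality. It gives Nash equilibria as $\lambda\to0$ and the \emph{global} social optimum as $\lambda\to1$, with no monotonicity or convexity. Third, for arbitrary Lipschitz costs, $K$ running averages on separated timescales reduce the error to $O(\log(|\cX||\cA|)/K)$, and this order is optimal when $|\cA|=|\cX|$. For transitions that depend weakly on the population, two running averages and a penalty on their difference recover the social optimum exactly.
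\end{abstract}

\section{Introduction}

Reinforcement learning (RL) is designed for one agent who minimizes her own cost. Mean field models describe a continuum of agents and have two standard solutions: the Nash equilibrium of the mean field game (MFG) and the social optimum of mean field control (MFC). Angiuli, Fouque and Lauri\`ere \cite{AFL} proposed to learn both with a single agent. They replace the population by the running average
\begin{equation}\label{eq:intro}
\mu_n=\mu_{n-1}+\rho_n\big(\bd(X_n)-\mu_{n-1}\big)
\end{equation}
of her own states. A slow average should look exogenous to her and produce the MFG solution. A fast one should follow her decisions and produce the MFC solution.

Angiuli, Fouque, Lauri\`ere and Zhang \cite{AFLZ} proved convergence results for this scheme. For MFC they had to leave the single-agent setting, and they use one trajectory and one distribution for each state-action pair. They also assume a globally stable limiting ODE, a pure optimal policy and an action gap. This leaves open the question behind the original proposal: \emph{does an agent who interacts with her own history, and minimizes her own cost, solve the MFC problem?}

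She can always attain the social optimum by following the optimal policy. The difficulty is that she may pay less than this, by changing her behavior while the average lags behind. Successful learning then moves her away from the social optimum. We determine when this happens and how to prevent it. We work under the Lipschitz and mixing conditions of \cite{AFLZ} (Assumption~\ref{as:model}), and we allow all history-dependent strategies. In the first three results, the transitions do not depend on the population.

\begin{enumerate}
\item \emph{One population.} Let $F(x,\mu)$ be a $C^2$ coupling and let $\rho_n\downarrow0$ with $n\rho_n\to\infty$. The agent's optimal cost equals the social optimum in every separable model built on $F$ if and only if $F$ is potential (Theorem~\ref{th:one}). In that case the cost she pays is, path by path, the social cost of the policies read from her recent history.

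\item \emph{A unified algorithm.} For smooth potential couplings, run ordinary Q-learning with a table indexed by the state and the running average, a constant rate $\rho$ and a discount $\gamma$. Up to an error that vanishes as $\rho\to0$ and $\gamma\to1$, the output is an equilibrium in which agents internalize the fraction
\[
\lambda=\frac{\gamma\rho}{1-\gamma+\gamma\rho}
\]
of their externality (Theorem~\ref{th:unified}). Thus $\rho\ll1-\gamma$ gives MFG, and $\rho\gg1-\gamma$ gives the global MFC optimum, even when it is mixed and the problem is nonconvex. The learning rate of the Q-table plays no part in this selection.

\item \emph{Several populations.} For an arbitrary $L_f$-Lipschitz cost, let the agent pay the mean of her costs against $K$ running averages on separated timescales. The error is at most $L_f(2+4\log(|\cX||\cA|))/K$. No choice of vanishing rates improves this order when $|\cA|=|\cX|$ (Theorem~\ref{th:K}).

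\item \emph{Population-dependent transitions.} Under Assumption~\ref{as:model} alone, two running averages and a sufficiently large penalty on their difference make the two problems agree (Theorem~\ref{th:penalty}). Q-learning along one trajectory then reaches the global social optimum to any prescribed accuracy (Theorem~\ref{th:Qgeneral}).
\end{enumerate}

Our social cost is the stationary one, which differs from the normalized discounted cost of \cite{AFLZ} by $O(1-\gamma)$. The guarantees concern time averages rather than last iterates. The Q-tables are exponentially large in $|\cX|$, and we prove no sample complexity bound.

\paragraph{Related works.}
The scheme of \cite{AFL,AFLZ} is analyzed through a contracting Lyapunov function in \cite{ALWX}, and in continuous spaces under stability assumptions in \cite{FLZ}. Single-trajectory methods for games appear in \cite{ZKBB} and, for potential monotone ergodic games, in \cite{BLRW}. For uncontrolled dynamics, self-interaction is compared with mean field interaction in \cite{DJL}. The closest work on control is \cite{Kouhkouh}, which compares ergodic McKean--Vlasov control with a self-interacting version driven by the same feedback. The gap studied here arises from optimizing over time-varying strategies, which is what an RL algorithm does. Exact Bellman equations for MFC \cite{CLT,GGWX} lift the problem to a planner whose actions are policies. Our learner keeps the action set of one individual.

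Several ideas have precedents elsewhere. Equilibria with partial internalization are studied as $\lambda$-interpolated games in \cite{CDDL}. A factor like $\lambda$ appears in the steady states of habit formation models \cite{RH}, and the contrast between myopic and patient responses to one's own past is the subject of \cite{HP}. Ahunbay \cite{Ahunbay} showed that gradient iterations have no regret against gradient vector fields, which is related to Lemma~\ref{lem:avg}(a). Asymmetric price impact is known to permit profitable cycles \cite{SL}. The use of many timescales together with entropy increments comes from work on online calibration \cite{Peng,FGMS}. We adapt it to the recursion \eqref{eq:intro} and use a second cancellation, available for Lipschitz costs, to obtain the rate $1/K$ in place of $1/\sqrt K$.

\paragraph{Structure of the paper.}
Section~\ref{sec:model} presents the model and the algorithm, and Section~\ref{sec:avg} collects averaging estimates. Sections~\ref{sec:one} and~\ref{sec:K} treat one and several populations. Section~\ref{sec:Q} analyzes Q-learning. Section~\ref{sec:example} revisits the example of \cite{AFLZ}, and Section~\ref{sec:conclusion} concludes.

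\section{Presentation of the Model and the Algorithm}\label{sec:model}

\paragraph{Notations.}
The state space $\cX$ and the action space $\cA$ are finite, and $\Delta$ is the set of probability vectors on $\cX$. We write $\bd(\cdot)$ for a Dirac mass, $\|\cdot\|$ for the $\ell^1$ norm and $|\cdot|$ for the Euclidean norm. A model consists of a kernel $p(x'|x,a,\mu)$ and a cost $f(x,a,\mu)$. The vector $f(\cdot,\cdot,\mu)$ is denoted by $f(\mu)$. The following assumption, taken from \cite{AFLZ}, is in force throughout.

\begin{assumption}\label{as:model}
For all $x,a,\mu,\mu'$,
\[
|f(x,a,\mu)-f(x,a,\mu')|\le L_f\|\mu-\mu'\|,\qquad
\|p(\cdot|x,a,\mu)-p(\cdot|x,a,\mu')\|\le L_p\|\mu-\mu'\|,
\]
and $L_p<\kappa:=|\cX|\min p(x'|x,a,\mu)$.
\end{assumption}

There is no restriction on the size of $L_f$. The case $L_p=0$ is that of transitions independent of the population.

\paragraph{Mean field control formulation.}
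For a policy $\pi(a|x)$, let $P^{\pi,\mu}(x,x')=\sum_a\pi(a|x)p(x'|x,a,\mu)$. This matrix contracts differences of probability vectors by the factor $1-\kappa$. Hence $\mu\mapsto\mu P^{\pi,\mu}$ has a unique fixed point $\mu^\pi$, which is continuous in $\pi$. The triangle inequality gives
\begin{equation}\label{eq:stab}
\kappa\|\nu-\mu^\pi\|\le\|\nu-\nu P^{\pi,\mu}\|+L_p\|\mu-\mu^\pi\|,\qquad \nu,\mu\in\Delta.
\end{equation}
Set $q^\pi(x,a)=\mu^\pi(x)\pi(a|x)$. The stationary MFC problem is
\[
J^*=\min_\pi J(\pi),\qquad J(\pi)=\ip{q^\pi}{f(\mu^\pi)},
\]
and $\pi^*$ denotes a minimizer. When $L_p=0$, the set $\{q^\pi\}$ is convex: it consists of the probabilities $q$ whose state marginal equals $\sum_{x,a}q(x,a)p(\cdot|x,a)$.

The criterion of \cite{AFLZ} is the discounted cost $U^\pi(x)$ of $\pi$ with the population frozen at $\mu^\pi$. It satisfies $(1-\gamma)\ip{\mu^\pi}{U^\pi}=J(\pi)$ and, by the contraction above, $|(1-\gamma)U^\pi(x)-J(\pi)|\le2\|f\|_\infty(1-\gamma)/\kappa$.

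\paragraph{The self-interacting environment.}
One agent generates a trajectory $(X_n,A_n)_{n\ge0}$. With $e_n=\bd(X_n,A_n)$, define $K$ running averages, started from arbitrary probabilities:
\begin{equation}\label{eq:q}
q^k_n=q^k_{n-1}+\rho_{k,n}(e_n-q^k_{n-1}),\qquad k=1,\dots,K.
\end{equation}
The state marginal $\mu^k_n$ of $q^k_n$ follows \eqref{eq:intro}, and we call it the $k$-th population. The transitions and the cost paid are
\begin{equation}\label{eq:env}
X_{n+1}\sim p(\cdot|X_n,A_n,\mu^1_n),\qquad \ell_n=\frac1K\sum_{k=1}^Kf(X_n,A_n,\mu^k_n).
\end{equation}
For $K=1$ this is the environment of \cite{AFL}, and we then omit the index $k$. A \emph{strategy} is any randomized, history-dependent rule for choosing the actions. The agent's optimal cost is
\[
v=\inf_{\text{strategies}}\ \limsup_{N\to\infty}\frac1N\sum_{n=1}^N\E[\ell_n].
\]
The policies read from her history are $\pi^k_n(a|x)=q^k_n(x,a)/\mu^k_n(x)$, taken uniform if $\mu^k_n(x)=0$. Their mean social cost is $\bar J_n=\frac1K\sum_kJ(\pi^k_n)\ge J^*$.

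\begin{assumption}\label{as:rates}
The rates satisfy $0<\rho_{1,n}\le\dots\le\rho_{K,n}<1$. Each is nonincreasing in $n$, and $n\rho_{1,n}\to\infty$.
\end{assumption}

This assumption is also in force throughout. With $\rho_{K+1,n}=1$, set
\[
\eta=\limsup_{n\to\infty}\ \max_{1\le k\le K}\frac{\rho_{k,n}}{\rho_{k+1,n}}.
\]
The rates are \emph{separated} if $\eta=0$. An example is $\rho_{k,n}=(n+1)^{-\omega_k}$ with $1>\omega_1>\dots>\omega_K>0$. For $K=1$, separation just means $\rho_n\to0$.

\paragraph{Algorithm.}
Algorithm~\ref{alg} is Watkins' Q-learning \cite{WD} in this environment. It uses the constant rates $\rho_k=\rho^{K+1-k}$, for which $\eta=\rho$, and rounds the populations so that the table is finite. The counters $\nu_n(s)$ and $\nu_n(s,a)$ record visits up to and including time $n$.

\begin{algorithm}[H]
\caption{Self-interacting Q-learning}\label{alg}
\begin{algorithmic}[1]
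\REQUIRE $K$; $\rho,\gamma\in(0,1)$; $\omega\in(\frac12,1]$; a map $\Pi$ from $\Delta$ to a finite subset of $\Delta$ with $\|\Pi\mu-\mu\|\le\rho\rho_1$
\STATE \textbf{Initialization:} $Q_0=0$, any $X_0$, and $\hat\mu^k_0=\mu^k_0\in\Pi(\Delta)$
\FOR{$n=0,1,2,\dots$}
\STATE \textbf{Choose action:} let $S_n=(X_n,\hat\mu^1_n,\dots,\hat\mu^K_n)$. With probability $1/\nu_n(S_n)$ draw $A_n$ uniformly; otherwise take a minimizer of $Q_n(S_n,\cdot)$
\STATE \textbf{Observe} $\ell_n$ and $X_{n+1}$, both generated with $\hat\mu^k_n$ in place of $\mu^k_n$
\STATE \textbf{Update populations:} $\hat\mu^k_{n+1}=\Pi\big((1-\rho_k)\hat\mu^k_n+\rho_k\bd(X_{n+1})\big)$
\STATE \textbf{Update value function} at the visited pair only:
\[
Q_{n+1}(S_n,A_n)=Q_n(S_n,A_n)+\nu_n(S_n,A_n)^{-\omega}\big[\ell_n+\gamma\min_aQ_n(S_{n+1},a)-Q_n(S_n,A_n)\big]
\]
\STATE \textbf{Output} the policies $\pi^k_n$ obtained from \eqref{eq:q}
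\ENDFOR
\end{algorithmic}
\end{algorithm}

Summing the rounding errors geometrically gives $\|\hat\mu^k_n-\mu^k_n\|\le\rho\rho_1/\rho_k\le\eta$.

\section{Averaging Along a Trajectory}\label{sec:avg}

The letter $C$ denotes constants that depend only on the model, on $K$, and on the penalty $\Lambda$ when there is one. They never depend on the strategy, the rates, $\gamma$ or the initial condition. For bounded sequences, we write
\[
\Av[a_n]=\limsup_{N\to\infty}\frac1N\sum_{n=1}^Na_n .
\]
The notation $a_n\approx b_n$ means that $\Av[a_n-b_n]$ and $\Av[b_n-a_n]$ are both at most $C\sqrt\eta$ almost surely. For separated rates, this says that the time average of $a_n-b_n$ tends to zero.

If $(u_n)$ is bounded, summation by parts and Assumption~\ref{as:rates} give
\begin{equation}\label{eq:abel}
\Big|\frac1N\sum_{n=1}^N\frac{u_n-u_{n-1}}{\rho_{k,n}}\Big|\le\frac{2\sup|u_n|}{N\rho_{k,N}}\longrightarrow0 .
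\end{equation}
We say that a vector field $g$ is a \emph{gradient} on a convex set $D$ if there is a function $\Psi$ such that $\Psi(y')-\Psi(y)=\int_0^1\ip{g(y+t(y'-y))}{y'-y}\,dt$ for all $y,y'\in D$. The first lemma is deterministic. It identifies two kinds of test against which the lag of a running average cancels.

\begin{lemma}\label{lem:avg}
Let $y_0$ and $(z_n)$ lie in a compact convex set $D$, and let $y_n=y_{n-1}+\rho_{k,n}(z_n-y_{n-1})$. Suppose that $|g_n|\le B$ and that one of the following holds:
\begin{enumerate}
\item[(a)] $g_n=g(y_n)$ for a $B$-Lipschitz gradient $g$ on $D$;
\item[(b)] $g_n$ is constant, or $|g_n-g_{n-1}|\le B\rho_{j,n}$ for some fixed $j<k$.
\end{enumerate}
Then $\Av[\pm\ip{g_n}{z_n-y_n}]\le C_DB\eta$, where $C_D$ depends only on $D$.
\end{lemma}

\begin{proof}
In case (a), take $u_n=\Psi(y_n)$. Then $(u_n-u_{n-1})/\rho_{k,n}=\ip{g_n}{z_n-y_{n-1}}+O(B\rho_{k,n})$. In case (b), take $u_n=\ip{g_n}{y_n}$. Then
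\[
\frac{u_n-u_{n-1}}{\rho_{k,n}}=\ip{g_n}{z_n-y_{n-1}}+\frac{\ip{g_n-g_{n-1}}{y_{n-1}}}{\rho_{k,n}},
\]
and the last term is zero or $O(B\rho_{j,n}/\rho_{k,n})$. Replacing $z_n-y_{n-1}$ by $z_n-y_n$ costs $O(B\rho_{k,n})$. Both $\rho_{k,n}$ and $\rho_{j,n}/\rho_{k,n}$ have upper limit at most $\eta$, so \eqref{eq:abel} concludes.
\end{proof}

Next, whatever the agent does, each population is nearly stationary for the policy read from it.

\begin{lemma}\label{lem:stat}
Suppose that $L_p=0$ or $k\ge2$. Under any strategy,
\[
r^k_n:=\big\|\mu^k_n-\mu^k_nP^{\pi^k_n,\mu^1_n}\big\|\approx0 .
\]
In particular, if $L_p=0$, then for every $k$
\begin{equation}\label{eq:read}
\|\mu^k_n-\mu^{\pi^k_n}\|\approx0\qquad\text{and}\qquad\ip{q^k_n}{f(\mu^k_n)}\approx J(\pi^k_n).
\end{equation}
\end{lemma}

\begin{proof}
Let $z_n=\bd(X_n)-p(\cdot|X_n,A_n,\mu^1_n)$, and let $y_n$ be its running average at rate $\rho_{k,n}$, with $y_0=0$. Lemma~\ref{lem:avg}(a) with $g(y)=y$ gives $\Av[|y_n|^2-\ip{y_n}{z_n}]\le C\eta$. Write
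\[
z_n=\big(\bd(X_n)-\bd(X_{n+1})\big)+\xi_{n+1},\qquad \xi_{n+1}=\bd(X_{n+1})-p(\cdot|X_n,A_n,\mu^1_n).
\]
The terms $\ip{y_n}{\xi_{n+1}}$ are bounded martingale differences, so their average tends to zero. Since $|y_n-y_{n-1}|\le C\rho_{k,n}$, summation by parts gives $\Av[\ip{y_n}{\bd(X_n)-\bd(X_{n+1})}]\le C\eta$. Hence $\Av[|y_n|^2]\le C\eta$, and $\|y_n\|\approx0$ by the Cauchy--Schwarz inequality.

The vector $R_n=\mu^k_n-\sum_{x,a}q^k_n(x,a)p(\cdot|x,a,\mu^1_n)$ has norm $r^k_n$. It obeys the same recursion as $y_n$, up to an error of norm at most $L_p\|\mu^1_n-\mu^1_{n-1}\|$. Therefore
\[
\|R_n-y_n\|\le(1-\rho_{k,n})\|R_{n-1}-y_{n-1}\|+2L_p\rho_{1,n},
\]
and $\limsup\|R_n-y_n\|\le2L_p\eta$ in both cases of the lemma. Finally, \eqref{eq:read} follows from \eqref{eq:stab} and the identity $\|q^k_n-q^{\pi^k_n}\|=\|\mu^k_n-\mu^{\pi^k_n}\|$.
\end{proof}

\begin{lemma}\label{lem:fixed}
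Suppose that $L_p=0$ or $K\ge2$, and that the agent follows a fixed policy $\pi$. Then $\|\mu^k_n-\mu^\pi\|\approx0$ and $f(X_n,A_n,\mu^k_n)\approx J(\pi)$ for every $k$.
\end{lemma}

\begin{proof}
The states evolve as in the one-action model with kernel $P^{\pi,\mu}$, so Lemma~\ref{lem:stat} holds with $\pi$ in place of $\pi^k_n$. Let $a_k=\Av[\|\mu^k_n-\mu^\pi\|]$. If $L_p=0$, then $a_k\le C\sqrt\eta$ by \eqref{eq:stab}. Otherwise, \eqref{eq:stab} gives
\begin{equation}\label{eq:ak}
\kappa a_k\le L_pa_1+C\sqrt\eta,\qquad k\ge2 .
\end{equation}
For $\tau\in(0,1]$, consider the convex function $\Psi(\mu)=\sum_x\big((\mu(x)-\mu^\pi(x))^2+\tau^2\big)^{1/2}$. Apply Lemma~\ref{lem:avg}(a) to $\mu^1_n$ and Lemma~\ref{lem:avg}(b) to $\mu^2_n$, both with $g_n=\nabla\Psi(\mu^1_n)$, and subtract. This yields
\[
\Av[\Psi(\mu^1_n)-\Psi(\mu^2_n)]\le\Av[\ip{g_n}{\mu^1_n-\mu^2_n}]\le C\eta/\tau .
\]
Thus $a_1\le a_2+|\cX|\tau+C\eta/\tau$, and optimizing over $\tau$ gives $a_1\le a_2+C\sqrt\eta$. Together with \eqref{eq:ak} and $L_p<\kappa$, this proves that $a_k\le C\sqrt\eta$ for all $k$.

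Now let $h(x)=\sum_a\pi(a|x)f(x,a,\mu^\pi)$. The first claim, the strong law for martingales and Lemma~\ref{lem:avg}(b) give
\[
f(X_n,A_n,\mu^k_n)\approx f(X_n,A_n,\mu^\pi)\approx h(X_n)\approx\ip{h}{\mu^k_n}\approx\ip{h}{\mu^\pi}=J(\pi).\qedhere
\]
\end{proof}

\begin{remark}\label{rem:round}
The rounding in Algorithm~\ref{alg} changes each cost by $O(\eta)$ and gives $\xi_{n+1}$ a conditional mean of size $O(\eta)$. Both are absorbed in $C\sqrt\eta$. Hence all estimates stated with this error, here and in the next two sections, apply to the algorithm.
\end{remark}

\section{Mean Field Control with One Population}\label{sec:one}

In this section $K=1$.

\begin{definition}
A \emph{coupling} is a Lipschitz map $F:\Delta\to\mathbb R^{\cX}$, written $F(x,\mu)$. It is \emph{potential} if it is a gradient on $\Delta$. A model is \emph{built on $F$} if $L_p=0$ and
\[
f(x,a,\mu)=c(x,a)+F(x,\mu)+G(\mu)
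\]
for some function $c$ and some Lipschitz function $G$. The action set and the positive kernel are arbitrary.
\end{definition}

The common cost $G$ has no effect on Nash equilibria, and $F+G$ is potential exactly when $F$ is. Potential couplings include all local ones $F(x,\mu)=g_x(\mu(x))$, all symmetric pairwise interactions, and every coupling on two states.

\subsection{Potential Couplings}

\begin{proposition}\label{pr:pot}
In a model built on a potential coupling, $\ell_n\approx J(\pi_n)$ under every strategy.
\end{proposition}

\begin{proof}
We have
\[
\ell_n-\ip{q_n}{f(\mu_n)}=\ip{c}{e_n-q_n}+\ip{F(\mu_n)}{\bd(X_n)-\mu_n}.
\]
The two terms are $\approx0$ by parts (b) and (a) of Lemma~\ref{lem:avg}, respectively. Conclude with \eqref{eq:read}.
\end{proof}

\subsection{Non-potential Couplings}

Without a potential, the agent profits from moving the population around small, fast loops.

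\begin{proposition}\label{pr:nonpot}
Let $F$ be a $C^2$ coupling that is not potential. There are a model built on $F$ and constants $c_1,c_2>0$ with the following properties.
\begin{enumerate}
\item[(a)] For any rates and any initial condition, some strategy has $\Av[\E\ell_n]\le J^*-c_1+C\sqrt\eta$.
\item[(b)] Under any strategy, almost surely,
$\Av[J(\pi_n)]\ge J^*+c_2\big(J^*-\Av[\ell_n]-C\sqrt\eta\big)_+^2$.
\end{enumerate}
If $S(\mu)=\ip{F(\mu)}{\mu}$ is strongly convex, one can take $G=0$.
\end{proposition}

\begin{proof}
By the Poincar\'e lemma, there are an interior point $\mu^\circ$ of $\Delta$ and zero-sum vectors $u,w$ such that
\[
\beta:=\ip{DF(\mu^\circ)w}{u}-\ip{DF(\mu^\circ)u}{w}>0 .
\]
Take any kernel for which $\{\mu^\pi\}$ is a neighborhood of $\mu^\circ$ in $\Delta$. For instance, let $\cA=\cX$ and let $p(\cdot|x,a)$ be $\bd(a)$ mixed with a small amount of the uniform law. Choose $G(\mu)=b|\mu|^2$, with $b\ge0$, so that $S+G$ is strongly convex, and set $c(x,a)=c(x)=-\partial_x(S+G)(\mu^\circ)$. Then $J(\pi)=j(\mu^\pi)$, where the function $j(\mu)=S(\mu)+G(\mu)+\ip c\mu$ is strongly convex and minimized at $\mu^\circ$. In particular $J^*=j(\mu^\circ)$.

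(a) Choose a simplex around $\mu^\circ$ with vertices $\mu^{\pi_i}$. Interpolating the $q^{\pi_i}$ gives, for each $m$ in this simplex, a policy $\pi_m$ with stationary law $m$. For $\Omega\ge1$, define
\[
\mu(t)=\mu^\circ+\Omega^{-1}(u\cos\Omega t+w\sin\Omega t),\qquad m(t)=\mu(t)+\dot\mu(t).
\]
After scaling $u$ and $w$ down, independently of $\Omega$, both curves lie in the simplex. Consider the periodic function
\[
h(t)=\ip{c+F(\mu(t))}{m(t)}+G(\mu(t))=j(\mu(t))+\ip{c+F(\mu(t))}{\dot\mu(t)} .
\]
A Taylor expansion at $\mu^\circ$ shows that its mean over a period is $\bar h=J^*-\beta/(2\Omega)+O(\Omega^{-2})$. Fix $\Omega$ so large that $c_1:=J^*-\bar h>0$.

Let $t_n=\sum_{i\le n}\rho_i$, and use the policy $\pi_{m(t_n)}$ at time $n$. The law $m_n$ of $X_n$ satisfies
\[
\|m_{n+1}-m(t_{n+1})\|\le(1-\kappa)\|m_n-m(t_n)\|+C\rho_{n+1},
\]
so $\limsup\|m_n-m(t_n)\|\le C\eta$. Since $\dot\mu=m-\mu$, we also have
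\[
\|\E\mu_n-\mu(t_n)\|\le(1-\rho_n)\|\E\mu_{n-1}-\mu(t_{n-1})\|+\rho_n\|m_n-m(t_n)\|+C\rho_n^2,
\]
so $\limsup\|\E\mu_n-\mu(t_n)\|\le C\eta$. The weight of $\bd(X_i)$ in $\mu_n$ is $\rho_i\prod_{i<l\le n}(1-\rho_l)$, and the largest weight has upper limit at most $\eta$. Covariances between times $i$ and $l$ are $O((1-\kappa)^{|i-l|})$. Hence $\limsup\E|\mu_n-\E\mu_n|^2\le C\eta$.

These bounds give $\limsup|\E\ell_n-h(t_n)|\le C\sqrt\eta$. Finally, \eqref{eq:abel} applied to the bounded sequence $\int_0^{t_n}(h-\bar h)\,dt$ gives $\Av[h(t_n)]\le\bar h+C\eta$.

(b) By Lemma~\ref{lem:avg}(b), $\ip{e_n}{f(\mu^\circ)}\approx\ip{q_n}{f(\mu^\circ)}$. Replace $\mu^\circ$ by $\mu_n$ on both sides and use \eqref{eq:read}. We obtain
\[
J^*-\Av[\ell_n]\le2L_f\Av[\|\mu^{\pi_n}-\mu^\circ\|]+C\sqrt\eta .
\]
The claim follows from the strong convexity of $j$ and Jensen's inequality.
\end{proof}

We can now state the main result of this section.

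\begin{theorem}\label{th:one}
Let $K=1$, let $\rho_n\to0$, and let $F$ be a $C^2$ coupling. Then $v=J^*$ in every model built on $F$ if and only if $F$ is potential. If $F$ is potential and merely Lipschitz, then $v=J^*$ still holds, and $\Av[J(\pi_n)]=\Av[\ell_n]$ almost surely under every strategy.
\end{theorem}

\begin{proof}
Here $\eta=0$. Lemma~\ref{lem:fixed} with $\pi=\pi^*$ gives $v\le J^*$. If $F$ is potential, Proposition~\ref{pr:pot} gives the pathwise identity, and bounded convergence gives $v\ge J^*$. The converse is Proposition~\ref{pr:nonpot}(a).
\end{proof}

\section{Mean Field Control with Several Populations}\label{sec:K}

\subsection{Arbitrary Costs}

To profit from the lag of one population, the agent must oscillate on its timescale. Oscillating uses up entropy, of which a trajectory has a bounded amount, so she cannot do it on many timescales at once. Set
\[
\varepsilon_K=\frac{L_f\big(2+4\log(|\cX||\cA|)\big)}{K}.
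\]

\begin{proposition}\label{pr:upper}
Suppose that $L_p=0$. Under every strategy, $\Av[\pm(\ell_n-\bar J_n)]\le\varepsilon_K+C\sqrt\eta$ almost surely.
\end{proposition}

\begin{proof}
We omit the time index. Let $d=|\cX||\cA|$, $q^{K+1}=e$ and $\sigma_k=\|q^{k+1}-q^k\|$ for $1\le k\le K$.

\emph{Step 1: entropy.} Let $H(q)$ be the Shannon entropy of $(q+\bar q)/2$, where $\bar q$ is uniform on $\cX\times\cA$. This function is smooth on the simplex, and $\frac12\log d\le H\le\log d$ by concavity. Pinsker's inequality gives
\[
H(q^k)-H(q^{k+1})+\ip{\nabla H(q^k)}{q^{k+1}-q^k}\ge\sigma_k^2/8 .
\]
We have $\ip{\nabla H(q^k)}{e-q^k}\approx0$ by Lemma~\ref{lem:avg}(a). We also have $\ip{\nabla H(q^k)}{e-q^{k+1}}\approx0$, by Lemma~\ref{lem:avg}(b) if $k<K$ and trivially if $k=K$. So the inner product in the display is $\approx0$. Summing over $k$ gives
\begin{equation}\label{eq:budget}
\Av\Big[\sum_{k=1}^K\sigma_k^2\Big]\le4\log d+C\sqrt\eta .
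\end{equation}

\emph{Step 2: cancellation with both neighboring scales.} Let $\mu^0$ be a fixed element of $\Delta$ and set $\sigma_0=2$. By Lemma~\ref{lem:avg}(b), each of
\[
\ip{f(\mu^k)}{e-q^{k+1}},\qquad\ip{f(\mu^{k-1})}{e-q^{k+1}},\qquad\ip{f(\mu^{k-1})}{e-q^k}
\]
is $\approx0$. Consequently
\[
\ip{f(\mu^k)}{e-q^k}\approx\ip{f(\mu^k)-f(\mu^{k-1})}{q^{k+1}-q^k}.
\]
The right-hand side is at most $L_f\sigma_{k-1}\sigma_k$ in absolute value, and $\sum_{k=1}^K\sigma_{k-1}\sigma_k\le2+\sum_{k=1}^K\sigma_k^2$. By \eqref{eq:read}, $\ell-\bar J\approx\frac1K\sum_k\ip{f(\mu^k)}{e-q^k}$. The claim now follows from \eqref{eq:budget}.
\end{proof}

\subsection{Optimality of the Number of Populations}

\begin{proposition}\label{pr:lower}
Let $|\cA|=|\cX|\ge4$, $D=\min(K,\lfloor\log_4|\cX|\rfloor)$ and $\theta=D/K$.
\begin{enumerate}
\item[(a)] There is a model with $L_p=0$, $\kappa=\frac12$ and $L_f=1$ such that $v\le J^*-\theta/48$ for all rates with $\rho_{K,n}\to0$, whether separated or not.
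\item[(b)] There is a model with $L_p=0$, $\kappa=\frac12$ and $L_f=2$ such that, for all separated rates, $v\le J^*-\theta/96$. In this model, every strategy with $\Av[\E\ell_n]\le J^*-t$ has $\Av[\E\bar J_n]\ge J^*+t/192$.
\end{enumerate}
\end{proposition}

Part (b) shows that the loss affects the learned policies as well as the value.

\begin{proof}
\emph{The model.} Let $\cA=\cX$. The next state is the chosen action with probability $\frac12$, and is uniform otherwise. Identify a subset $\cX'\subset\cX$ with the words of length $D$ in the alphabet $\{-1,1\}^2$. For two letters, set $s((u,w),(u',w'))=(wu'-uw')/2$. For $x,y\in\cX'$, set
\[
W(x,y)=\sum_{j=1}^D\mathbf 1\{x_l=y_l\text{ for all }l<j\}\,s(x_j,y_j),
\]
and let $W=0$ elsewhere. Only the first position at which $x$ and $y$ differ contributes, so $|W|\le1$. The matrix $W$ is antisymmetric. Its rows sum to zero because $s$ is linear in its second argument.

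Let $\bar\mu$ be the mean of the uniform laws on $\cX'$ and $\cX$, and take
\[
f(x,a,\mu)=-\sum_yW(x,y)\mu(y)+b\|\mu-\bar\mu\|,
\]
with $b=0$ for (a) and $b=1/192$ for (b). Then $J(\pi)=b\|\mu^\pi-\bar\mu\|$. Uniform play on $\cX'$ has stationary law $\bar\mu$, so $J^*=0$.

\emph{The strategy.} The agent simulates a word $Z_n$ whose letters evolve independently from a uniform start. At time $n$, letter $j$ \emph{shifts} with probability $\rho_{K-D+j,n}$. A shift replaces $(u,w)$ by $(u'',u)$, where $u''$ is a fresh uniform sign. She plays $A_{n-1}=Z_n$.

Fix $1\le i<n$, and let $N_j$ be the number of shifts of letter $j$ during $(i,n]$. Given $N_j$, the mean of $s(Z_{n,j},Z_{i,j})$ is $\frac12$ if $N_j=1$, and zero otherwise. The rows and columns of $W$ sum to zero, so uniform resamplings of the state contribute nothing. Hence
\begin{equation}\label{eq:corr}
\E W(X_n,X_i)=\frac14\E W(Z_n,Z_i)\ge\frac18\sum_{j=1}^D\Prob(N_j=1)\prod_{l<j}\Prob(N_l=0)\ge0 .
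\end{equation}
Consider one of the $D$ fastest populations, $k=K-D+m$, and let
\[
\tau_i=\Prob(N_m=0)=\prod_{i<l\le n}(1-\rho_{k,l}).
\]
For $j\le m$, conditioning on the time of the first shift gives
\[
\Prob(N_j=1)\ge\Prob(N_j\ge1)\Prob(N_j=0)\ge\Prob(N_j\ge1)\,\tau_i .
\]
Moreover, $\sum_{j\le m}\Prob(N_j\ge1)\prod_{l<j}\Prob(N_l=0)=1-\prod_{j\le m}\Prob(N_j=0)\ge1-\tau_i$. Therefore $\E W(X_n,X_i)\ge\tau_i(1-\tau_i)/8$.

The weight of $\bd(X_i)$ in $\mu^k_n$ is $\tau_i-\tau_{i-1}$. Here $\tau_n=1$, while $\tau_0$ and the largest weight tend to zero as $n\to\infty$. By convergence of Riemann sums,
\[
\liminf_n\E\sum_yW(X_n,y)\mu^k_n(y)\ge\frac18\int_0^1\tau(1-\tau)\,d\tau=\frac1{48}.
\]
For the other populations, this lower limit is nonnegative by \eqref{eq:corr}. This proves (a).

\emph{Proof of (b).} We first show that $\E|\mu^k_n-\bar\mu|^2\to0$ for $k\le K-D$. Each $X_i$ with $i\ge1$ has law $\bar\mu$. For $i<i'$, the covariance of $\bd(X_i)$ and $\bd(X_{i'})$ is bounded by a constant times the probability that some letter shifts at most once during $(i,i']$.

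Fix $\epsilon>0$. Under the product of the weights of $\mu^k_n$, the pairs $i\le i'$ with $\sum_{i<l\le i'}\rho_{k,l}\le\epsilon$ have mass at most $\epsilon+o(1)$. For the remaining pairs, separation makes the expected number of shifts of each letter tend to infinity as $i\to\infty$, uniformly in $i'$. Their covariances therefore tend to zero. Bounded values of $i$ have vanishing weight, and the claim follows by letting $\epsilon\to0$.

The term $b\|\mu-\bar\mu\|$ thus adds at most $2b\theta$ to the cost of our strategy, so $v\le-\theta/48+\theta/96=-\theta/96$. Finally, $W\bar\mu=0$ implies $\ell_n\ge-\frac1K\sum_k\|\mu^k_n-\bar\mu\|$ under any strategy, while $\bar J_n\approx\frac bK\sum_k\|\mu^k_n-\bar\mu\|$ by \eqref{eq:read}. Taking expectations proves the last assertion.
\end{proof}

\begin{theorem}\label{th:K}
Suppose that $L_p=0$ and that the rates are separated. Then
\[
J^*-\varepsilon_K\le v\le J^*,
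\]
and $\Av[\bar J_n]\le\Av[\ell_n]+\varepsilon_K$ almost surely under every strategy.

Moreover, let $|\cA|=|\cX|\ge4$ and $0<\varepsilon<1/48$. The smallest $K$ for which some vanishing rates guarantee $J^*-v\le\varepsilon$ in all models with $L_p=0$ and $L_f\le1$ satisfies
\[
\frac{\lfloor\log_4|\cX|\rfloor}{48\,\varepsilon}\le K\le\Big\lceil\frac{2+8\log|\cX|}{\varepsilon}\Big\rceil .
\]
\end{theorem}

\begin{proof}
Lemma~\ref{lem:fixed} gives $v\le J^*$. Proposition~\ref{pr:upper} with $\eta=0$ gives the pathwise bound and, by Fatou's lemma, $v\ge J^*-\varepsilon_K$. This yields the upper bound on $K$. The lower bound follows from Proposition~\ref{pr:lower}(a).
\end{proof}

\subsection{Population-dependent Transitions}

So far, the agent pays only the costs of the model. If we may add a penalty, whose size requires bounds on the constants of the model, two populations suffice, and $L_p$ may be positive. Take $K=2$, keep the transitions in \eqref{eq:env}, and replace the cost by
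\begin{equation}\label{eq:pen}
\ell_n=f(X_n,A_n,\mu^1_n)+\Lambda\|\mu^2_n-\mu^1_n\|,\qquad\Lambda\ge L_f+\frac{(L_f+\|f\|_\infty)L_p}{\kappa-L_p}.
\end{equation}

\begin{theorem}\label{th:penalty}
With the cost \eqref{eq:pen}, every strategy satisfies $\Av[J(\pi^2_n)-\ell_n]\le C\sqrt\eta$ almost surely, and every fixed policy $\pi$ satisfies $\ell_n\approx J(\pi)$. In particular, $v=J^*$ for separated rates, in every model satisfying Assumption~\ref{as:model}.
\end{theorem}

\begin{proof}
Write $\pi_n=\pi^2_n$ and $b_n=\|\mu^2_n-\mu^1_n\|$. Inequality \eqref{eq:stab} with $\nu=\mu^2_n$ and $\mu=\mu^1_n$ gives
\[
(\kappa-L_p)\|\mu^2_n-\mu^{\pi_n}\|\le r^2_n+L_pb_n,
\]
where $r^2_n\approx0$ is the residual of the second population in Lemma~\ref{lem:stat}. Hence
\[
J(\pi_n)-\ip{q^2_n}{f(\mu^1_n)}\le L_fb_n+(L_f+\|f\|_\infty)\|\mu^2_n-\mu^{\pi_n}\|\le\Lambda b_n+Cr^2_n .
\]
Lemma~\ref{lem:avg}(b) gives $\ip{q^2_n}{f(\mu^1_n)}\approx f(X_n,A_n,\mu^1_n)$, which proves the first claim. The second follows from Lemma~\ref{lem:fixed}. For $\eta=0$, the two claims and Fatou's lemma give $v=J^*$.
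\end{proof}

\section{Convergence of the Q-learning Algorithm}\label{sec:Q}

In Algorithm~\ref{alg}, $S_n$ is the state of a finite Markov decision process with action set $\cA$. Let $Q^*$ and $V^*$ be its optimal $\gamma$-discounted value functions.

\subsection{The Cost Paid by the Learner}

The next lemma is a form of the classical convergence theorem \cite{WD,SJLS}. We include a proof because some entries of the table may never be visited.

\begin{lemma}\label{lem:Q}
Under Algorithm~\ref{alg}, the time average of $\ell_n-(1-\gamma)V^*(S_n)$ tends to zero almost surely.
\end{lemma}

\begin{proof}
Let $\mathcal S_\infty$ be the set of states visited infinitely often. The trajectory eventually stays in it. By the conditional Borel--Cantelli lemma, every action is used infinitely often at each of its states. The tables are bounded, so
\[
b=\limsup_n\max_{\mathcal S_\infty\times\cA}|Q_n-Q^*|
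\]
is finite. At the $i$-th visit to a pair, its error is replaced by a convex combination of the old error and
\[
\gamma\big(\min_aQ_n(S_{n+1},a)-V^*(S_{n+1})\big)+\zeta_{n+1},\qquad
\zeta_{n+1}=\gamma\big(V^*(S_{n+1})-\E[V^*(S_{n+1})\,|\,S_n,A_n]\big),
\]
with weight $i^{-\omega}$ on the latter. The series of weighted noise terms converges, since it is an $L^2$-bounded martingale. As $\sum_ii^{-\omega}=\infty$, the contribution of the noise to the error tends to zero. The first term has upper limit at most $\gamma b$ in absolute value. Hence $b\le\gamma b$, and $b=0$.

The exploration probabilities up to time $N$ sum to $O(\log N)$, so exploration has frequency zero. It follows that the time average of $Q^*(S_n,A_n)-V^*(S_n)$ tends to zero. Since $Q^*(S_n,A_n)=\ell_n+\gamma V^*(S_{n+1})-\zeta_{n+1}$, the strong law for martingales concludes.
\end{proof}

We now bound $V^*$ by the cost of a fixed policy. Set
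\[
a_{k,j}=1-(1-\rho_k)^j,\qquad
\lambda_k=(1-\gamma)\sum_{j\ge0}\gamma^ja_{k,j}=\frac{\gamma\rho_k}{1-\gamma+\gamma\rho_k},\qquad
\chi=\sqrt\rho+1-\gamma .
\]
The number $\lambda_k$ measures how far the $k$-th population follows a change of policy within the agent's horizon.

\begin{lemma}\label{lem:disc}
Suppose that $L_p=0$ and that the cost is \eqref{eq:env}. For every state $s=(x,\mu^1,\dots,\mu^K)$ and every policy $\sigma$,
\[
(1-\gamma)V^*(s)\le\frac{1-\gamma}K\sum_{k=1}^K\sum_{j\ge0}\gamma^j\big\langle q^\sigma,f\big(\mu^k+a_{k,j}(\mu^\sigma-\mu^k)\big)\big\rangle+C\chi .
\]
\end{lemma}

\begin{proof}
Follow $\sigma$ from $s$. Up to a rounding error of at most $\rho$, the $k$-th population after $j$ steps is $\mu^k+a_{k,j}(\mu^\sigma-\mu^k)+Y_j$, where
\[
Y_j=\rho_k\sum_{i=1}^j(1-\rho_k)^{j-i}\big(\bd(X_i)-\mu^\sigma\big).
\]
Conditioning on the earlier time gives $|\E\ip{\bd(X_i)-\mu^\sigma}{\bd(X_l)-\mu^\sigma}|\le2(1-\kappa)^{|i-l|}$, so $\E|Y_j|^2\le C\rho$. Removing $Y_j$ and the rounding therefore changes each expected cost by at most $C\sqrt\rho$. The law of $(X_j,A_j)$ is within $2(1-\kappa)^j$ of $q^\sigma$. Replacing it by $q^\sigma$ changes the normalized discounted cost by at most $C(1-\gamma)$.
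\end{proof}

Taking $\sigma=\pi^*$ and using $\lambda_k\ge\lambda_1$, we obtain
\begin{equation}\label{eq:global}
(1-\gamma)V^*(s)\le J^*+2L_f(1-\lambda_1)+C\chi\qquad\text{for every }s.
\end{equation}

\subsection{From Mean Field Game to Mean Field Control}

Let $f=c+F$, with any common cost absorbed in $F$. The externality caused by an agent at $x$ is $\mathcal E(x,\mu)=\sum_y\mu(y)\,\partial F(y,\mu)/\partial\mu(x)$. For $\lambda\in[0,1]$, define
\[
\Gap_\lambda(\pi)=\max_\sigma\big\langle q^\pi-q^\sigma,\ f(\mu^\pi)+\lambda\mathcal E(\mu^\pi)\big\rangle\ge0 .
\]
This is the exploitability of $\pi$ in the average-cost game in which agents are charged a fraction $\lambda$ of their externality. In particular, $\Gap_0(\pi)=0$ exactly when $(\pi,\mu^\pi)$ is a Nash equilibrium of the average-cost MFG.

\begin{theorem}\label{th:unified}
Suppose that $L_p=0$ and $f=c+F$, where $F$ is a potential coupling with a Lipschitz derivative. Run Algorithm~\ref{alg} with $K=1$ and any $\rho,\gamma\in(0,1)$, and set $\lambda=\gamma\rho/(1-\gamma+\gamma\rho)$. Then, almost surely,
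\begin{align}
\Av\big[\Gap_\lambda(\pi_n)^2\big]&\le C(\sqrt\rho+1-\gamma),\label{eq:u1}\\
\Av[J(\pi_n)]-J^*&\le2L_f(1-\lambda)+C(\sqrt\rho+1-\gamma),\label{eq:u2}
\end{align}
and $\Av[\|\mu_n-\mu^{\pi_n}\|]\le C\sqrt\rho$.
\end{theorem}

\begin{proof}
The last claim is \eqref{eq:read}. Proposition~\ref{pr:pot} and Lemma~\ref{lem:Q} give
\begin{equation}\label{eq:key}
J(\pi_n)\approx(1-\gamma)V^*(S_n).
\end{equation}
Together with \eqref{eq:global}, this proves \eqref{eq:u2}.

For \eqref{eq:u1}, fix $n$, write $\pi=\pi_n$, and let $\sigma$ attain $\Gap_\lambda(\pi)$. For $t\in[0,1]$, the probability $q_t=q^\pi+t(q^\sigma-q^\pi)$ comes from a policy. Apply Lemma~\ref{lem:disc} to this policy at $s=S_n$, and replace $\hat\mu_n$ by $\mu^\pi$. With $w=\mu^\sigma-\mu^\pi$, we get
\[
(1-\gamma)V^*(S_n)\le(1-\gamma)\sum_{j\ge0}\gamma^j\ip{q_t}{f(\mu^\pi+ta_{1,j}w)}+L_f\|\hat\mu_n-\mu^\pi\|+C\chi .
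\]
Uniformly in $a\in[0,1]$, Taylor's formula gives
\[
\ip{q_t}{f(\mu^\pi+taw)}\le J(\pi)+t\ip{q^\sigma-q^\pi}{f(\mu^\pi)+a\mathcal E(\mu^\pi)}+C_0t^2,
\]
where $C_0$ depends only on the model. We take it large enough that $\Gap_\lambda\le2C_0$ for all policies and all $\lambda$. The discounted mean of $a_{1,j}$ is $\lambda$, so the linear terms sum to $-t\Gap_\lambda(\pi)$. The choice $t=\Gap_\lambda(\pi)/(2C_0)$ yields
\[
\frac{\Gap_\lambda(\pi_n)^2}{4C_0}\le J(\pi_n)-(1-\gamma)V^*(S_n)+L_f\|\hat\mu_n-\mu^{\pi_n}\|+C\chi .
\]
Average over $n$ and use \eqref{eq:key} and \eqref{eq:read}.
\end{proof}

Let $\rho\to0$ and $\gamma\to1$. If $\rho/(1-\gamma)\to0$, then \eqref{eq:u1} gives Nash equilibria, because $|\Gap_\lambda-\Gap_0|\le C\lambda$. If $\rho/(1-\gamma)\to\infty$, then \eqref{eq:u2} gives the global social optimum. The potential assumption cannot be removed from the second statement.

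\begin{corollary}
Let $F$ be a $C^2$ coupling that is not potential. There are a model built on $F$ and a constant $c_3>0$ with the following property. For every small $\rho$ and every $\gamma$ close enough to $1$, depending on $\rho$ and $\Pi$, Algorithm~\ref{alg} with $K=1$ has $\Av[J(\pi_n)]\ge J^*+c_3$ almost surely.
\end{corollary}

\begin{proof}
Use the model of Proposition~\ref{pr:nonpot}. The upper Abel mean of a bounded sequence is at most its upper Ces\`aro mean. Part (a) therefore gives $\limsup_{\gamma\to1}(1-\gamma)V^*(s)\le J^*-c_1+C\sqrt\rho$ at each of the finitely many states. For $\rho$ and $\gamma$ as in the statement, Lemma~\ref{lem:Q} gives $\Av[\ell_n]\le J^*-c_1/2$. Part (b) concludes.
\end{proof}

\subsection{General Models}

\begin{theorem}\label{th:Qgeneral}
(a) Suppose that $L_p=0$. For any Lipschitz cost, Algorithm~\ref{alg} with $K$ populations satisfies, almost surely,
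\[
\Av[\bar J_n]\le J^*+\varepsilon_K+2L_f(1-\lambda_1)+C(\sqrt\rho+1-\gamma).
\]
(b) Suppose only that Assumption~\ref{as:model} holds, and run Algorithm~\ref{alg} with $K=2$ and the cost \eqref{eq:pen}. Let $\varepsilon>0$. For every small enough $\rho$ and every $\gamma$ close enough to $1$, depending on $\rho$ and $\Pi$,
\[
\Av[J(\pi^2_n)]\le J^*+\varepsilon\qquad\text{almost surely.}
\]
\end{theorem}

\begin{proof}
Part (a) combines Proposition~\ref{pr:upper}, Lemma~\ref{lem:Q} and \eqref{eq:global}. For (b), Theorem~\ref{th:penalty} shows that $\pi^*$ has average cost at most $J^*+C\sqrt\rho$ from every initial state. There are finitely many states, so $\max_s(1-\gamma)V^*(s)\le J^*+C\sqrt\rho+\varepsilon/2$ for $\gamma$ close to $1$. Lemma~\ref{lem:Q} transfers this bound to $\Av[\ell_n]$. Theorem~\ref{th:penalty} then transfers it to $\Av[J(\pi^2_n)]$, with a larger $C$. Choose $\rho$ so that $C\sqrt\rho\le\varepsilon/2$.
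\end{proof}

\section{Example}\label{sec:example}

We return to the model of \cite{AFLZ}. The states are $0$ and $1$, and the actions are \emph{stay} and \emph{move}. The intended state is reached with probability $1-\tau$, where $0<\tau<\frac12$. The cost is $f(x,a,\mu)=x+b\mu(0)$, and we take $b>1$.

The mass $\mu^\pi(0)$ ranges over $[\tau,1-\tau]$, and $J(\pi)=1+(b-1)\mu^\pi(0)$. The Nash equilibrium has $\mu(0)=1-\tau$, while the social optimum has $\mu(0)=\tau$. The coupling is potential and $\mathcal E(x,\mu)=b\mathbf 1\{x=0\}$. Hence
\[
\Gap_\lambda(\pi)=|1-\lambda b|\,|\mu^\pi(0)-m_\lambda|,\qquad
m_\lambda=\begin{cases}1-\tau&\text{if }\lambda b<1,\\ \tau&\text{if }\lambda b>1.\end{cases}
\]
For $\lambda b\ne1$, Theorem~\ref{th:unified} gives
\[
\Av\big[(\mu_n(0)-m_\lambda)^2\big]\le\frac{C(\sqrt\rho+1-\gamma)}{(1-\lambda b)^2}.
\]
As $\rho\to0$ and $\gamma\to1$, the algorithm therefore switches from the MFG solution to the MFC solution when $\rho/(1-\gamma)$ crosses $1/(b-1)$.

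The example also shows why we do not rely on the McKean--Vlasov Bellman equation of \cite{AFL,AFLZ}. That equation evaluates the cost of $(x,a)$ at the stationary law obtained by changing the action at $x$ only. Consider the Nash policy, which always aims at state $0$. Its discounted values at states $1$ and $0$ differ by $1$, and changing its action at either state gives the law $(\frac12,\frac12)$. Such a change therefore alters the Q-value by $(1-2\tau)(\gamma-b/2)$. For $1<b<2\gamma$ this is positive, so the Nash policy solves the equation although it maximizes $J$. The analysis of the example in \cite{AFLZ} assumes $b>2\gamma$ and is unaffected, but the equation alone does not certify social optimality.

\section{Conclusion}\label{sec:conclusion}

For smooth separable costs and population-independent transitions, one running average turns a self-interested learner into a social planner in every model precisely when the coupling is potential. In that case, ordinary Q-learning on the extended state solves the game, the control problem and the interpolations between them, according to the ratio between the averaging rate and the discount rate. For general costs, of order $\varepsilon^{-1}\log|\cX|$ running averages are necessary and sufficient for accuracy $\varepsilon$ in the environment \eqref{eq:env}, when $|\cA|=|\cX|$. With a penalty, two suffice, even when the transitions depend weakly on the population.

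We have not characterized the models with population-dependent transitions for which no penalty is needed. We have also not analyzed function approximation in place of the table. Propositions~\ref{pr:pot} and~\ref{pr:upper} and Theorem~\ref{th:penalty} hold for every strategy, so they already convert the cost observed by any such learner into a bound on the social cost of its policies.

\end{document}
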